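\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\target}{\mathcal{T}}
\newcommand{\Ra}{\mathcal{R}_\alpha}

\begin{document}

\title{\LARGE\bf On a Short Proof of the ISS Property for Single Hidden-Layer Linear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Overparameterization adds saddle points to a regression problem, and errors in the gradient can push the training towards them. For a linear network with one input, one output and a hidden layer of any width, de Oliveira, Siami and Sontag found regions that small errors cannot make the gradient flow leave, and on which the loss satisfies an input-to-state stability (ISS) estimate. In this paper we prove their theorem with an integrating factor and the triangle inequality. The argument needs no tangency criterion for invariance, allows measurable disturbances, and gives the largest admissible disturbance bound. The same factor reduces their convergence criterion for the undisturbed flow to a scalar equation. We then give a direct proof of their description of the equilibria in arbitrary dimensions, and show by an example that the ISS estimate fails with two inputs.
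\end{abstract}

\section{Introduction}

Writing a linear model as a product of two factors leaves its expressive power unchanged, but alters the way it is trained. In \cite{saxe,tarmoun} the authors solve instances of the resulting gradient flow explicitly, and in \cite{tarmoun,min} its speed is related to the imbalance between the factors. The factorization also creates critical points that do not minimize the loss. These have been described in several forms \cite{baldi,zhou,valavi}.

Such points matter when the gradient is known only approximately. In \cite{sontag22,sontag25} ISS of a disturbed gradient flow is deduced from a lower bound on the gradient in terms of the loss, and no such bound can hold at a spurious critical point. In \cite{source}, de Oliveira, Siami and Sontag overcome this for networks with one input and one output. Their main result, \cite[Theorem~2]{source}, says that under small disturbances the factors $P$ and $Q$ remain in the region $\|P+Q\|_2\geq\alpha$, where the required bound does hold. The proof computes the derivative of $\|P+Q\|_2^2$ on the boundary of the region, and passes from its sign to invariance by a tangency principle of Nagumo type (see \cite{blanchini}), which is left implicit. A separate argument, through a linearization and a case analysis of a planar system, shows that the undisturbed flow reaches a minimizer whenever $P+Q\neq0$. In \cite{jatkar} the authors extend this last statement to other costs, using precompactness and the center-stable manifold of the origin. The proof in \cite{source} is the simplest one we know for the disturbed flow. Our comparisons refer to that arXiv text; a related conference paper is \cite{cdc}.

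In this work we replace both arguments by one observation: multiplying $P+Q$ by a suitable positive scalar $\mu(t)$ removes the drift from its equation. The product is constant when there is no disturbance. When there is one, the product would have to enter a ball of radius $\alpha\mu(t)$, and it cannot do so because the ball shrinks at least as fast as the product moves. We also prove the description of the equilibria in \cite[Theorem~3]{source}, without the auxiliary lemma and the matching of two singular value decompositions used there. Our statements are numbered as in \cite{source}, and no result of that paper is assumed.

Several ingredients are borrowed. The coordinates $P\pm Q$, the use of $4PQ^\top\leq\|P+Q\|_2^2$, and the proof of Theorem~\ref{thm:diss} come from \cite{source}. Integrating factors are classical, and exponentials of the integrated residual appear in work on implicit bias \cite{gunasekar,woodworth}. What we add for the disturbed flow is the comparison between the speed of $\mu(P+Q)$ and that of $\mu$ itself.

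\section{Motivation and Formulation}

\subsection{Preliminary Definitions}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, which are the Euclidean ones on vectors. A singular value decomposition (SVD) is a factorization $\Psi\Sigma\Phi^\top$ with $\Psi,\Phi$ orthogonal and $\Sigma$ rectangular diagonal and nonnegative. As in \cite{source}, the diagonal entries may appear in any order.

\subsection{The Gradient Flow Dynamics}

Fix $\bar Y\in\R^{n\times m}$ and a width $k\geq\max\{n,m\}$. For $P\in\R^{n\times k}$ and $Q\in\R^{m\times k}$, the residual and the loss are
\[
F=\bar Y-PQ^\top,\qquad \loss=\tfrac12\|F\|^2,
\]
and the target set is $\target=\{(P,Q)\mid F=0\}$. With state $Z=[P;Q]$ and disturbance $\Delta=[U;V]$, the disturbed gradient flow $\dot Z=-\nabla\loss+\Delta$ reads
\begin{equation}\label{eq:flow}
\dot P=FQ+U,\qquad \dot Q=F^\top P+V.
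\end{equation}
We take $\Delta$ measurable and locally essentially bounded. Solutions are then locally absolutely continuous, and relations involving derivatives or disturbances are meant for almost every $t$. Solutions exist for all $t\geq0$, because
\[
\tfrac{d}{dt}\|Z\|^2=4\langle F,PQ^\top\rangle+2\langle Z,\Delta\rangle
\leq\|\bar Y\|^2+2\|Z\|\|\Delta\|.
\]

\subsection{The Loss Function as a Lyapunov Function}

For completeness we include the usual dissipation estimate.

\begin{theorem}\label{thm:diss}
Every solution of \eqref{eq:flow} satisfies
\[
\dot\loss\leq-\left(\sigma_{\min}^2(P)+\sigma_{\min}^2(Q)\right)\loss+\tfrac12\|\Delta\|^2.
\]
\end{theorem}

\begin{proof}
We have
\[
\dot\loss=-\|\nabla\loss\|^2+\langle\nabla\loss,\Delta\rangle
\leq-\tfrac12\|\nabla\loss\|^2+\tfrac12\|\Delta\|^2.
\]
Since $k\geq n,m$, the quantity $\|\nabla\loss\|^2=\|F^\top P\|^2+\|FQ\|^2$ is at least $(\sigma_{\min}^2(P)+\sigma_{\min}^2(Q))\|F\|^2$.
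\end{proof}

To obtain ISS, it remains to keep the coefficient of $\loss$ away from zero along the solution.

\section{The Scalar and Vector Cases ($n=m=1$, $k\geq1$)}

Here $P$ and $Q$ are row vectors and $F$ is a scalar. We take $\bar Y\geq0$; the other case follows by changing the signs of $\bar Y$, $Q$ and $V$. For $S=P+Q$ and $D=P-Q$, equation \eqref{eq:flow} becomes $\dot S=FS+U+V$ and $\dot D=-FD+U-V$, where
\begin{equation}\label{eq:F}
F=\bar Y-\tfrac14\|S\|^2+\tfrac14\|D\|^2.
\end{equation}
Along a given solution, let $\mu(t)=\exp\bigl(-\int_0^tF\,ds\bigr)>0$. Then
\begin{equation}\label{eq:key}
\dot\mu=-\mu F,\qquad \tfrac{d}{dt}(\mu S)=\mu\,(U+V).
\end{equation}

We first apply these identities to the undisturbed flow. This explains the choice of invariant region, although the proof of the main theorem does not depend on it.

\begin{proposition}\label{prop:free}
Let $U=V=0$. If $S(0)=0$, the solution converges to the origin. Otherwise it converges to a point of $\target$.
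\end{proposition}

\begin{proof}
By \eqref{eq:key}, $S=S(0)/\mu$, and likewise $D=\mu D(0)$. If $S(0)=0$, then $S\equiv0$ and $b=\|D\|^2$ satisfies $\dot b=-2Fb\leq-b^2/2$, so $Z\to0$. If $\bar Y=0$ and $D(0)=0$, the same inequality holds for $b=\|S\|^2$, so $Z\to0$, which now lies in $\target$.

In all other cases, \eqref{eq:F} gives $F=\varphi(\mu)$, where
\[
\varphi(\mu)=\bar Y-\tfrac14\|S(0)\|^2\mu^{-2}+\tfrac14\|D(0)\|^2\mu^2
\]
increases strictly from negative to positive values on $(0,\infty)$. Let $\mu_*$ be its zero. The right side of $\dot\mu=-\mu\varphi(\mu)$ is positive below $\mu_*$ and negative above it. Hence $\mu\to\mu_*$, and $(S,D)$ converges to a point where $F=0$.
\end{proof}

The set to be avoided is therefore $\{S=0\}$, which leads to the regions
\[
\Ra=\{(P,Q)\mid\|P+Q\|\geq\alpha\}.
\]
We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $0\leq\alpha<2\sqrt{\bar Y}$, and suppose that
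\begin{equation}\label{eq:bound}
\|U+V\|\leq\alpha\left(\bar Y-\tfrac{\alpha^2}{4}\right).
\end{equation}
Then $\Ra$ is forward invariant for \eqref{eq:flow}. On $\Ra$ one has $\|P\|^2+\|Q\|^2\geq\alpha^2/2$, so every solution starting in $\Ra$ satisfies
\begin{equation}\label{eq:diss}
\dot\loss\leq-\tfrac{\alpha^2}{2}\loss+\tfrac12\|\Delta\|^2
\end{equation}
and, if $\alpha>0$, the ISS estimate
\begin{equation}\label{eq:iss}
\loss(t)\leq e^{-\alpha^2t/2}\loss(0)+\alpha^{-2}\operatorname*{ess\,sup}_{[0,t]}\|\Delta\|^2.
\end{equation}
\end{theorem}

\begin{proof}
If a solution leaves $\Ra$, there are $t_0<t_1$ with $\|S(t_0)\|=\alpha$ and $\|S\|<\alpha$ on $(t_0,t_1]$. On this interval \eqref{eq:F} and \eqref{eq:bound} give $\|U+V\|\leq\alpha F$, which by \eqref{eq:key} means
\[
\left\|\tfrac{d}{dt}(\mu S)\right\|\leq-\alpha\dot\mu.
\]
The triangle inequality now yields
\[
\mu(t_1)\|S(t_1)\|\geq\alpha\mu(t_0)+\int_{t_0}^{t_1}\alpha\dot\mu\,dt=\alpha\mu(t_1),
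\]
contradicting $\|S(t_1)\|<\alpha$. Thus $\Ra$ is forward invariant.

On $\Ra$ we have $\alpha^2\leq\|P+Q\|^2\leq2\|P\|^2+2\|Q\|^2$. The only singular value of a row vector is its norm, so Theorem~\ref{thm:diss} gives \eqref{eq:diss}, and integration gives \eqref{eq:iss}.
\end{proof}

\begin{remark}
The hypothesis of \cite[Theorem~2]{source} is
\[
\|U\|+\|V\|\leq\tfrac{1}{\sqrt2}\,\alpha\left(\bar Y-\tfrac{\alpha^2}{4}\right).
\]
It implies \eqref{eq:bound}, so Theorem~\ref{thm:main} contains that result. (The factor $1/\sqrt2$ could also be removed from the boundary computation in \cite{source}.) For $\alpha>0$, the right side of \eqref{eq:bound} cannot be replaced by any larger number $\delta$. Indeed, take a unit row vector $w$, and set $P(0)=Q(0)=\alpha w/2$ and $U=V=-\delta w/2$. At $t=0$ the derivative of $\|S\|$ is $\alpha(\bar Y-\alpha^2/4)-\delta<0$, so the solution leaves $\Ra$ at once.
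\end{remark}

\section{The General Case}

We return to arbitrary $n$ and $m$. In \cite{source} the equilibria are described by constructing two SVDs of $F$, one adapted to $P$ and one to $Q$, and then modifying them block by block until they agree. No such matching is needed if the singular vectors of $F$ are chosen first.

\begin{theorem}\label{thm:eq}
The following are equivalent:
\begin{enumerate}
\item $(P,Q)$ is an equilibrium of the undisturbed flow, that is, $FQ=0$ and $F^\top P=0$.
\item (a) There are SVDs
\[
F=\Psi\Sigma\Phi^\top,\quad P=\Psi\Sigma_P\Gamma_P^\top,\quad Q=\Phi\Sigma_Q\Gamma_Q^\top,
\]
and (b) they satisfy $\Sigma\Sigma_Q=0$ and $\Sigma^\top\Sigma_P=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given (a), we have $FQ=\Psi\Sigma\Sigma_Q\Gamma_Q^\top$ and $F^\top P=\Phi\Sigma^\top\Sigma_P\Gamma_P^\top$, so (b) is equivalent to 1). It remains to deduce (a) from 1).

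Write $F=\sum_{i=1}^r\sigma_i\psi_i\phi_i^\top$ with $\sigma_i>0$ and orthonormal families $(\psi_i)$ and $(\phi_i)$. By 1),
\[
\sigma_iP^\top\psi_i=P^\top F\phi_i=0,\qquad
\sigma_iQ^\top\phi_i=Q^\top F^\top\psi_i=0.
\]
Thus the $\psi_i$ are null vectors of the symmetric matrix $PP^\top$, and extend to an orthonormal eigenbasis $\Psi=[\psi_1,\dots,\psi_n]$ of it. Likewise the $\phi_i$ extend to an orthonormal eigenbasis $\Phi$ of $QQ^\top$. Padding $\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ with zeros gives $F=\Psi\Sigma\Phi^\top$.

Since $\Psi^\top PP^\top\Psi$ is diagonal, the $n$ vectors $P^\top\psi_i\in\R^k$ are pairwise orthogonal. As $n\leq k$, there is an orthogonal matrix $\Gamma_P=[\gamma_1,\dots,\gamma_k]$ with $P^\top\psi_i=\|P^\top\psi_i\|\gamma_i$ for all $i\leq n$. This says that $P=\Psi\Sigma_P\Gamma_P^\top$, where $\Sigma_P$ has diagonal entries $\|P^\top\psi_i\|$. The same construction applies to $Q$ and $\Phi$.
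\end{proof}

\begin{remark}\label{rem:fail}
The restriction on the dimensions in Theorem~\ref{thm:main} cannot simply be dropped. Let $n=k=2$, $m=1$, $\bar Y=[1,\,0]^\top$ and $w=[1,\,0]$. For $q>0$ consider the points
\[
P=\frac{\cos\theta}{q}\begin{bmatrix}\cos\theta\\ \sin\theta\end{bmatrix}w,\qquad Q=qw.
\]
There $F=\sin\theta\,[\sin\theta,\,-\cos\theta]^\top$, so $F^\top P=0$ and $\|\nabla\loss\|=q|\sin\theta|$. Fix $\varepsilon\in(0,1)$ and start at the minimizer $(q,\theta)=(1,0)$. Lower $q$ to $\varepsilon$, then raise $\theta$ to $\pi/2$, where $P=0$, and finally lower $q$ to $0$. This path has finite length, and $\|\nabla\loss\|\leq\varepsilon$ along it. Traversed at speed $\varepsilon$, it solves \eqref{eq:flow} with $\Delta=\dot Z+\nabla\loss$, so $\|\Delta\|\leq2\varepsilon$. Arbitrarily small disturbances thus carry a minimizer to the origin, where $\loss=1/2$. Hence no estimate like \eqref{eq:iss} holds on a set of initial conditions containing this minimizer.
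\end{remark}

\section{Conclusions and Future Works}

For one input and one output, the identities \eqref{eq:key} give both the convergence criterion and the robust invariance theorem of \cite{source}, the latter with the optimal disturbance bound. In arbitrary dimensions, the description of the equilibria follows by extending the singular vectors of the residual to eigenbases of $PP^\top$ and $QQ^\top$.

The disturbance in Remark~\ref{rem:fail} acts by first making the two factors very unequal in size. It would be interesting to know whether a term that restores their balance is enough to obtain ISS on large regions in every dimension.

\end{document}
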